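# ADAPTIVE UNCERTAINTY BANDS FOR KERNEL-BASED REGRESSION UNDER SYMMETRIC FOURIER PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study simultaneous uncertainty bands for a periodic function whose Fourier coefficients are only known to be independent and symmetric. From $n$ randomized and partly repeated inputs, we build a band that covers the function, up to frequency $M$, with probability at least $\alpha$ under every such prior and every independent symmetric noise. It needs no kernel and no noise level. Suppose the noise is Gaussian with variance $\sigma^2$, and the prior spectrum is isotropic, nonincreasing and below $\sigma^2/n$ beyond the frequencies that can be fitted. Then the expected width is at most a constant times the ideal Gaussian posterior width plus $\sigma\sqrt{\log M/n}$. For spectra cut off at $M$, this order is optimal. For finite Fourier expansions, a second band handles all spectra, at the cost of logarithmic factors and a signal-to-noise factor.

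## 1. INTRODUCTION

A kernel-based estimate is usually displayed inside a band that should contain the whole unknown function. Gaussian regression [1] supplies such a band, but its coverage depends on the correctness of the kernel, the hyperparameters and the noise model.

Carè, Pillonetto and Campi [2] proposed to assume only that the prior is generated by independent symmetric variables. Building on sign-perturbed sums (SPS) [3], they obtained regions of exact prior probability for a finite-dimensional parameter; see also [4]. Their theorem does not bound the size of the regions. They left open the limits of the approach and the effect of tuning the regularization on the same data.

Size bounds are now available for SPS ellipsoids in ridge regression [5]. Finite-sample bands are known for a function class fixed in advance [6, 7], and there are error bounds for Gaussian models with unknown hyperparameters [8]. A band that also adapts to unknown smoothness meets a classical obstruction: it cannot have coverage at every fixed function [9, 10]. The standard remedy is self-similarity or a related condition [11–14]. These conditions restrict the *magnitudes* of the coefficients, and the guarantees are typically asymptotic.

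We show that the random *signs* of [2], taken in the Fourier basis, remove this obstruction for arbitrary magnitudes. The target is the function up to a frequency $M$, which may be exponentially large in $n$.

- Theorem 1 gives a lower bound for every design. It consists of the Gaussian posterior width and a term that depends on how often inputs are repeated.
- Theorem 2 gives one design and one band whose width is at most a constant times the Gaussian posterior width plus $\sigma\sqrt{\log M/n}$. The width bound holds under Gaussian noise, simultaneously for all isotropic nonincreasing spectra that are below $\sigma^2/n$ beyond the fitted frequencies.
- Theorem 3 drops all conditions on the spectrum for models with $m$ Fourier features, losing logarithmic factors and a signal-to-noise factor. It also covers independent uniform inputs. Up to these factors, the extra cost is then $\sigma m^{1/4}/\sqrt n$, which is unavoidable for $m\le n^2$.

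The technical starting point is that the supremum of a random Fourier series is controlled by mean squares [15, 16]. We show that the required mean squares can be certified from a few heavily repeated pairs of inputs. Validation of squared errors, and its fourth-root limit, are familiar for $L^2$ confidence sets [17, 18]. The value of repeated inputs for distribution-free inference was shown in [19].

Section 2 sets up the problem and Section 3 gives the lower bound. Sections 4 and 5 construct the two bands, and Section 6 concludes.

## 2. PROBLEM STATEMENT

Inputs lie in the torus $[0,1)^d$. Let $\phi_0=1$. From each pair $\{k,-k\}\subset\mathbb Z^d\setminus\{0\}$ select one element $k$, and set $\phi_k(x)=\sqrt2\cos(2\pi k\cdot x)$ and $\phi_{-k}(x)=\sqrt2\sin(2\pi k\cdot x)$. The measurements are

$$y_i=f(x_i)+v_i,\quad i=1,\dots,n,\qquad f=\sum_k\theta_k\phi_k. \tag{1}$$

The inputs may be random but are independent of $(\theta,v)$. A procedure need not use all $n$ measurements.

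We call (1) a *symmetric model* if all the $\theta_k$ and $v_i$ are independent and symmetric about zero, and $\sum_k\theta_k^2<\infty$ almost surely. Their laws may differ and need not have moments. This is the class of [2], with zero mean, for the spectral factorization of a stationary kernel. Given their magnitudes, these variables have independent fair signs, so the series in (1) converges almost surely at each input.

Write $|k|=\max_j|k_j|$, $f_M=\sum_{|k|\le M}\theta_k\phi_k$ and $m=(2M+1)^d$, where $M\ge2$ is a power of two. Fix $\alpha\in(1/2,1)$ and put $\delta=1-\alpha$. A band with center $\hat f$ and radius $R$ is *valid* if, in every symmetric model,

$$\mathbb P\big(\|f_M-\hat f\|_\infty\le R\big)\ge\alpha. \tag{2}$$

As in [2], the probability includes the prior. Our aim is to make $R$ small.

Constants $c,C,C_0,\dots$ are positive and depend only on $d$ and $\alpha$. We write $A\lesssim B$ for $A\le CB$, and $\operatorname{rms}$ for the root mean square of a finite list.

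## 3. GAUSSIAN REGRESSION

In the *Gaussian model* $(\tau,\sigma)$ we have $\theta_k\sim\mathcal N(0,\tau_k)$ and $v_i\sim\mathcal N(0,\sigma^2)$, where $\tau_k=\tau_{-k}$ and $\sum_k\tau_k<\infty$. The kernel is $\sum_k\tau_k\cos(2\pi k\cdot(x-x'))$. With independent standard normal $g_k$, define

$$p_k=\frac{\tau_k\sigma^2}{\sigma^2+n\tau_k},\qquad W_M=\mathbb E\Big\|\sum_{|k|\le M}\sqrt{p_k}\,g_k\phi_k\Big\|_\infty,\qquad W=\sup_M W_M. \tag{3}$$

The $p_k$ are the posterior variances under an ideal orthogonal design. Thus $W$ measures the posterior band of someone who knows both the kernel and the noise level. By convexity and symmetry, $W_M$ is nondecreasing in each $p_k$.

### 3.1. A lower bound for every design

Let

$$\Gamma(h)=\frac1m\sum_{|k|\le M}\cos(2\pi k\cdot h),\qquad \kappa^2=\mathbb E\sum_{i\ne j}\Gamma(x_i-x_j)^2 .$$

Roughly, $\kappa^2$ counts the pairs of inputs that coincide at resolution $M$.

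**Theorem 1.** *Fix a Gaussian model $(\tau,\sigma)$. Suppose that a band satisfies (2) in all Gaussian models whose spectrum agrees with $\tau$ for $|k|>M$. Then, in the model $(\tau,\sigma)$,*

$$\mathbb P\left(R\ge c\Big[W_M+\sigma\sqrt{\frac{\log M}{1+\kappa}}\Big]\right)\ge\alpha-\frac12. \tag{4}$$

**Proof.** It suffices to treat the two terms separately.

Condition on the inputs, the outputs and the coefficients beyond $M$. The remaining coefficients with $\tau_k>0$ are Gaussian with covariance $K=(\operatorname{diag}(\tau)^{-1}+\Phi^T\Phi/\sigma^2)^{-1}$, where $\Phi_{ik}=\phi_k(x_i)$. Identify coefficient vectors with functions. Translation by $t$ is an orthogonal map $O_t$ that preserves the supremum norm. By Jensen's inequality,

$$\mathbb E\|K^{1/2}g\|_\infty\ge\mathbb E\|\bar Kg\|_\infty,\qquad \bar K=\int O_tK^{1/2}O_t^T\,dt .$$

Since $\bar K$ commutes with translations, each $\chi_k=e^{2\pi i k\cdot x}$ is an eigenvector. Its eigenvalue is

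$$\langle\chi_k,K^{1/2}\chi_k\rangle\ge\langle\chi_k,K^{-1}\chi_k\rangle^{-1/2}=\sqrt{p_k},$$

and it is the same for $\pm k$. Hence $\mathbb E\|K^{1/2}g\|_\infty\ge W_M$.

The median of a Gaussian norm is at least a universal constant times its mean [20, Ch. 3]. By Anderson's inequality, the conditional coverage is therefore at most $1/2$ whenever $R<cW_M$. So (2) forces

$$\mathbb P(R\ge cW_M)\ge2\alpha-1. \tag{5}$$

For the second term, put $\gamma=(\alpha-\frac12)\sigma^2/(1+\kappa)\le\sigma^2/2$. Form a second model by adding $\gamma/m$ to each $\tau_k$ with $|k|\le M$ and lowering the noise variance to $\sigma^2-\gamma$.

Given the inputs, the original covariance of $y$ is at least $\sigma^2I$. It changes by $\gamma(\mathbf\Gamma-I)\succeq-\gamma I$, where $\mathbf\Gamma_{ij}=\Gamma(x_i-x_j)$. Since $t-\log(1+t)\le t^2$ for $t\ge-1/2$, the Kullback–Leibler divergence between the two laws of the data is at most $\gamma^2\kappa^2/(2\sigma^4)$. By Pinsker's inequality, their total variation distance is at most $\alpha-\frac12$.

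The matrix $\mathbf\Gamma$ has trace $n$ and rank at most $m$, so $\kappa^2+n\ge n^2/m$. This implies $n\le2m(1+\kappa)$. In the second model we thus have $p_k\ge(m/\gamma+2n/\sigma^2)^{-1}\ge c\gamma/m$ for $|k|\le M$. The values of $\sum_{|k|\le M}g_k\phi_k$ on the regular grid of $m$ points are independent $\mathcal N(0,m)$, so that model has $W_M\ge c\sqrt{\gamma\log m}$. Apply (5) there and subtract the total variation distance. □

Since $1+\kappa\le2n$, every valid band satisfies

$$\mathbb ER\gtrsim W_M+\sigma\sqrt{\log M/n}. \tag{6}$$

In particular, some limit on the resolution is necessary. For independent uniform inputs, $\kappa^2=n(n-1)/m$, and the bound becomes

$$\mathbb ER\gtrsim W_M+\sigma\sqrt{\log M}\,\min\{1,m^{1/4}/\sqrt n\}. \tag{7}$$

For comparison, coverage at every *fixed* $\theta$ forces $\mathbb ER\gtrsim\sigma\sqrt{m/n}$, by the argument of [9]. Add to $f$ the spike $c\sigma\sqrt{m/n}\,\Gamma(\cdot-x_0)$, with $x_0$ uniform. The divergence is $c^2/2$, so for small $c$ the band must contain both functions with probability bounded away from zero.

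## 4. ADAPTIVE BANDS UNDER SYMMETRIC PRIORS

Algorithm 1 chooses the inputs and Algorithm 2 computes the band. The constants $C_1$ and $C_2$ are fixed in the proof.

---

**Algorithm 1** Design

1. Let $q=\lceil\log_2(4/\delta)\rceil$, and let $G$ be the largest integer with $(q+1)G^d\le n/2$. Measure the regular grid of $G^d$ points $q+1$ times, obtaining $y^{(0)},\dots,y^{(q)}$.
2. Let $\mathcal D$ be the set of $D\in\{1,2,4,\dots\}$ with $2D<G$ and $D\le M$, and let $D_{\max}$ be its maximum. Put $a=d+2$ and $H_i=2^{a^i}$ for $i\ge0$. Let $I$ be the number of $i\ge1$ with $H_i<M$.
3. Form the following triples $(D,H,w)$, called *probes*:
   - coarse probes $(D,1,\log_2(2D))$ for $D\in\mathcal D$;
   - fine probes $(D_i,H_i,I+1-i)$ for $1\le i\le I$, where $D_i=\min\{H_{i-1},D_{\max}\}$.
4. For each probe, draw $J=\lceil C_1w^3\rceil$ independent pairs $(x_j,h_j)$ uniformly from $[0,1)^d\times[-\frac1{2H},\frac1{2H}]^d$. Take $r=\lfloor n/(16w^2J)\rfloor$ measurements at each of $x_j+h_j$ and $x_j$. Let $Y_j$ be the difference of the two averages.

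---

A probe uses at most $n/(8w^2)$ measurements, so the total is less than $n$. Within a probe, write $\Delta_jg=g(x_j+h_j)-g(x_j)$.

For a vector $z$ of grid values, let $S_Dz$ be its least squares fit by $\{\phi_k:|k|\le D\}$. Put $s_D=\sqrt{D^d/n}$ and define the seminorm

$$N(z)=\max_{D\in\mathcal D}\frac1{s_D}\max\Big\{\|S_Dz\|_2,\ \frac{\|S_Dz\|_\infty}{\sqrt{\log 2D}}\Big\}.$$

---

**Algorithm 2** Band

1. Compute $\hat f_D=S_Dy^{(0)}$ for $D\in\mathcal D$, and $\hat\sigma=\max_{1\le l\le q}N(y^{(0)}-y^{(l)})$.
2. For each probe $(D,H,w)$, compute $\operatorname{rms}(Y_j-\Delta_j\hat f_D)$. Call it $U_D$ for a coarse probe and $U_i'$ for the $i$-th fine probe.
3. For $D\in\mathcal D$, set
$$R_D=C_2\Big[\sqrt{\log 2D}\,(U_D+\hat\sigma s_D)+\sum_{1\le i\le I:\ H_{i-1}\ge D}\sqrt{\log H_i}\,\Big(U_i'+\frac{\hat\sigma}{\sqrt n}\Big)\Big].$$
4. Return the pair $(\hat f_D,R_D)$ with the smallest radius.

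---

The coarse probes measure the energy that the fit has missed. The fine probes measure how much of it lies at very high frequencies, where it contributes more to the supremum.

Call $\tau$ *monotone* if it is a nonincreasing function of the Euclidean norm of $k$, possibly set to zero for $|k|>M$. The periodic Matérn and squared exponential kernels, with any hyperparameters, are examples.

**Theorem 2.** *Let $n\ge C$ and $M\le e^n$.*

*(i) The band of Algorithms 1 and 2 is valid.*

*(ii) Let the noise be $\mathcal N(0,\sigma^2)$, and let the symmetric prior satisfy $\mathbb E\theta_k^2\le\tau_k$ for a summable monotone $\tau$. If $\tau_k\le\sigma^2/n$ for all $|k|>\min\{M,cn^{1/d}\}$, then*

$$\mathbb ER\lesssim W+\sigma\sqrt{\log M/n}. \tag{8}$$

For Gaussian models cut off at $M$ we have $W=W_M$, so (8) matches (6).

For a fixed Matérn spectrum $\tau_k\asymp(1+|k|)^{-2s-d}$, the benchmark $W$ has order $n^{-s/(2s+d)}\sqrt{\log n}$. With $\log M\asymp\log^2n$, one band attains this order for every $s>0$. Widening it by $1/n$ covers $f$ itself with probability at least $\alpha-\mathbb P(\|f-f_M\|_\infty>1/n)$. The subtracted term tends to zero for every fixed prior with Hölder continuous paths, whatever their exponent.

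### 4.1. Three lemmas

The first lemma is the inequality of Salem and Zygmund [15].

**Lemma 1.** *Let $\psi_k$ be real trigonometric polynomials of degree at most $H$ in each variable, with $\sum_k\psi_k(x)^2\le V^2$ for all $x$. Let $\epsilon_k$ be independent fair signs or independent standard normal variables. For $\xi\ge0$,*

$$\mathbb P\Big(\Big\|\sum_k\epsilon_k\psi_k\Big\|_\infty>CV\sqrt{\log 2H+\xi}\Big)\le e^{-\xi}.$$

**Proof.** Bernstein's inequality gives $\|\partial_j\psi\|_\infty\le2\pi H\|\psi\|_\infty$ for every such polynomial. Hence $\|\psi\|_\infty$ is at most twice the maximum of $|\psi|$ on a fixed grid of at most $(CH)^d$ points. Apply the sub-Gaussian tail bound at each grid point. □

The next lemma says that a random series cannot hide its energy from a few noisy evaluations. Their number does not depend on the number of terms.

**Lemma 2.** *Let $\rho=\sum_k\epsilon_k\psi_k$ on a probability space with measure $\mu$, where the $\epsilon_k$ are independent fair signs. Suppose that $\sum_k\psi_k^2\le AV^2$ everywhere and that $\int\rho^2d\mu\ge V^2$ almost surely. Let $z_1,\dots,z_J$ have law $\mu$ and let $u_1,\dots,u_J$ be symmetric, all independent of each other and of $\epsilon$. With probability at least $1-27A^2/J$,*

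$$\operatorname{rms}(\rho(z_j)+u_j)\ge V/2\qquad\text{and}\qquad\operatorname{rms}(\rho(z_j))^2\le2\int\rho^2d\mu .$$

**Proof.** Assume $V>0$. Write $u_j$ as $|u_j|$ times a fair sign, and let $B_j$ indicate that this sign agrees with that of $\rho(z_j)$, counting zero as positive. The $B_j$ are fair coins independent of $\epsilon$ and the $z_j$, and

$$(\rho(z_j)+u_j)^2\ge B_j\rho(z_j)^2.$$

Given $\epsilon$, the average of the right sides has mean at least $V^2/2$ and variance at most $\int\rho^4d\mu/(2J)$. Also $\mathbb E\int\rho^4d\mu\le3A^2V^4$. Applying Chebyshev's inequality and averaging over $\epsilon$ bounds the first failure probability by $24A^2/J$. The same argument for the average of $\rho(z_j)^2$ bounds the second by $3A^2/J$. □

The last lemma is a version of a classical estimate for series with decreasing coefficients; see [16]. Put $\beta(H)^2=\sum_{|k|>H}p_k$.

**Lemma 3.** *If $\tau$ is monotone, then $\beta(H)\sqrt{\log2H}\lesssim W$ for every integer $H\ge1$, and $\sum_{i\ge0}\beta(H_i)\sqrt{\log H_i}\lesssim W$.*

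**Proof.** We may truncate the spectrum to a finite cube and pass to the limit. Let $X=\sum_k\sqrt{p_k}g_k\phi_k$. The case $H=1$ follows from $\sum_kp_k=\mathbb EX(0)^2\lesssim W^2$.

Let $H\ge2$, and let $h$ have a coordinate with $1/H\le|h_j|\le1/2$. The integer $s=\lceil1/(4|h_j|)\rceil$ satisfies $s\le H$ and $s|h_j|\in[1/4,3/4]$. For $|k_j|>H$, obtain $k'$ from $k$ by moving its $j$-th coordinate $s$ steps towards zero. This map is injective, $p_{k'}\ge p_k$, and

$$\sin^2(\pi k\cdot h)+\sin^2(\pi k'\cdot h)\ge1-|\cos(\pi sh_j)|\ge1-2^{-1/2}.$$

Since $p_k$ is invariant under permutations of the coordinates,

$$\mathbb E(X(h)-X(0))^2=4\sum_kp_k\sin^2(\pi k\cdot h)\gtrsim\sum_{|k_j|>H}p_k\ge\beta(H)^2/d .$$

So the covering number $\mathcal C(\varepsilon)$ of the torus, in the canonical metric of $X$, is at least $H$ for $\varepsilon<c\beta(H)$.

Fernique's theorem for stationary Gaussian processes [20, Ch. 13] states that $\int_0^\infty\sqrt{\log\mathcal C(\varepsilon)}\,d\varepsilon\lesssim\mathbb E\sup X$. This gives the first claim. As $\log H_i$ grows geometrically, we also have

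$$\sqrt{\log\mathcal C(\varepsilon)}\gtrsim\sum_i\sqrt{\log H_i}\,\mathbf 1(\varepsilon<c\beta(H_i)).$$

Integration gives the second claim. □

### 4.2. Proof of Theorem 2

Every probe has $w\lesssim\log n$, so $r\gtrsim n/w^5$ and $r\ge1$ once $n\ge C$. Put

$$t(D)^2=\sum_{|k|>D}\theta_k^2,\qquad V(D,H)^2=\sum_{|k|>D}\theta_k^2\min\{1,|k|/H\}^2 .$$

For part (i), condition on all the magnitudes $|\theta_k|$ and $|v_i|$.

*Noise.* We compare independent copies, in the spirit of [21]. Let $v^{(l)}$ be the noise in $y^{(l)}$. The function $f$ cancels in $y^{(0)}-y^{(l)}$, and

$$N(v^{(0)}-v^{(l)})+N(v^{(0)}+v^{(l)})\ge2N(v^{(0)}).$$

Given $v^{(0)}$, symmetry shows that the first term is at least $N(v^{(0)})$ with probability at least $1/2$, independently for each $l$. Outside an event of probability $2^{-q}\le\delta/4$, therefore,

$$N(v^{(0)})\le\hat\sigma. \tag{9}$$

*Probes.* Since $2D<G$, we have $S_D\phi_k=\phi_k$ for $|k|\le D$. For other $k$, aliasing makes $S_D\phi_k$ either zero or a sinusoid of amplitude at most $\sqrt2$ and degree at most $D$. Write

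$$f-\hat f_D=\rho_D-Z_D,\qquad\rho_D=\sum_{|k|>D}\theta_k(\phi_k-S_D\phi_k),\qquad Z_D=S_Dv^{(0)}.$$

In a probe $(D,H,w)$ we then have

$$Y_j-\Delta_j\hat f_D=\Delta_j\rho_D+u_j-\Delta_jZ_D, \tag{10}$$

where the averaged noises $u_j$ are independent and symmetric.

For $|k|>D$, the increment of $\phi_k-S_D\phi_k$ is at most $C\min\{1,|k|/H\}$ in absolute value. In the other direction, the aliased part of $\rho_D$ is orthogonal to $f-f_D$, and the same holds for their increments. Therefore

$$\mathbb E_{x,h}\big(\rho_D(x+h)-\rho_D(x)\big)^2\ge2\sum_{|k|>D}\theta_k^2\Big(1-\prod_{j=1}^d\operatorname{sinc}\frac{\pi k_j}{H}\Big)\gtrsim V(D,H)^2,$$

where $\operatorname{sinc}t=\sin t/t$. Lemma 2 gives $V(D,H)\lesssim\operatorname{rms}(\Delta_j\rho_D+u_j)$, except with probability $C/J$.

It remains to control the last term of (10). For a fine probe, Bernstein's inequality and $H_i\ge D_i^{d+2}$ give

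$$|\Delta_jZ_{D_i}|\lesssim\frac{D_i}{H_i}\|Z_{D_i}\|_\infty\lesssim\frac{N(v^{(0)})}{\sqrt n}. \tag{11}$$

For a coarse probe, put $\zeta=N(v^{(0)})s_D$. Given $v^{(0)}$, the variables $(\Delta_jZ_D)^2$ are independent, have mean at most $4\zeta^2$, and are bounded by $4w\zeta^2$. By Chebyshev's inequality, their average exceeds $8\zeta^2$ with probability at most $w/J$.

These failure probabilities sum to at most $\delta/4$ over all probes if $C_1$ is large enough. Outside the exceptional events, (9) and (10) give, for all $D$ and $i$,

$$t(D)=V(D,1)\lesssim U_D+\hat\sigma s_D,\qquad t(H_i)\le V(D_i,H_i)\lesssim U_i'+\hat\sigma/\sqrt n. \tag{12}$$

*Coverage.* For $D\in\mathcal D$, let $i_0$ be the least $i\ge1$ with $H_{i-1}\ge D$. Then $H_{i_0}\le(2D)^{a^2}$, and

$$f_M-S_Df=\sum_{|k|>D}\theta_k\Big(\phi_k\mathbf 1\big(|k|\le\min\{H_{i_0},M\}\big)-S_D\phi_k\Big)+\sum_{i=i_0}^I\ \sum_{H_i<|k|\le\min\{H_{i+1},M\}}\theta_k\phi_k .$$

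Apply Lemma 1 to the first sum with $\xi=\log(8D/\delta)$, and to the $i$-th block with $\xi=\log(8H_i/\delta)$. The blocks do not depend on $D$. Except with probability $\delta/2$, for all $D\in\mathcal D$,

$$\|f_M-S_Df\|_\infty\lesssim t(D)\sqrt{\log2D}+\sum_{i=i_0}^It(H_i)\sqrt{\log H_i}.$$

By (9), $\|Z_D\|_\infty\le\hat\sigma s_D\sqrt{\log2D}$. Together with (12), this gives $\|f_M-\hat f_D\|_\infty\le R_D$ for all $D$ at once, if $C_2$ is large enough. The total failure probability is at most $\delta$, which proves (i).

*Width.* Let $D$ now be the least element of $\mathcal D$ such that $\tau_k\le\sigma^2/n$ for all $|k|>D$. It exists by assumption when $c$ is small enough. For such $k$ we have $\tau_k\le2p_k$, so $\mathbb E\,t(H)^2\le2\beta(H)^2$ for $H\ge D$.

For each $D'\in\mathcal D$, the coefficients of $S_{D'}v^{(l)}$ are independent $\mathcal N(0,\sigma^2/G^d)$, and $G^d\gtrsim n$. By Lemma 1 and the chi-square tail bound, the $D'$-th term of $N(v^{(l)})$ exceeds $C\sigma\sqrt{1+\xi}$ with probability at most $e^{-\xi}/D'$. Summing over $D'$ gives $\mathbb EN(v^{(l)})\lesssim\sigma$, and hence $\mathbb E\hat\sigma\lesssim\sigma$.

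In (10), $\mathbb E(\Delta_j\rho_D)^2\lesssim\mathbb EV(D,H)^2$ and $\mathbb Eu_j^2\lesssim\sigma^2w^5/n$. For the coarse probe, $w^5\lesssim D^d$ and $\mathbb E(\Delta_jZ_D)^2\lesssim\sigma^2s_D^2$. Thus $\mathbb EU_D\lesssim\beta(D)+\sigma s_D$.

For $i\ge i_0$ we have $D_i\ge D$, so

$$V(D_i,H_i)\le t(H_{i-1})+(H_{i-1}/H_i)\,t(D).$$

Using (11), we obtain

$$\mathbb ER\le\mathbb ER_D\lesssim\sqrt{\log2D}\,\big(\beta(D)+\sigma s_D\big)+\sum_{i=i_0}^I\sqrt{\log H_i}\Big[\beta(H_{i-1})+\frac{H_{i-1}}{H_i}\beta(D)+\frac{\sigma(I+1-i)^{5/2}}{\sqrt n}\Big].$$

By Lemma 3, the terms containing $\beta$ total at most $CW$. Since $\log H_i\le a^{i-I}\log M$, the last terms in the brackets total at most $C\sigma\sqrt{\log M/n}$.

Only $\sigma s_D\sqrt{\log2D}$ is left. If $D\le8\sqrt d$, it is at most $C\sigma/\sqrt n$. Otherwise, minimality of $D$ and monotonicity give $p_k\ge\sigma^2/(2n)$ for all $|k|\le D/(2\sqrt d)$. Then $\sigma s_D\lesssim\beta(\lfloor D/(4\sqrt d)\rfloor)$, and Lemma 3 bounds the term by $CW$. □

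## 5. BANDS FOR ARBITRARY SPECTRA

We now consider the finite-dimensional model $f=f_M$, where $m$ may be much larger than $n$. Without monotonicity, the relevant frequencies must be selected from the data. The selection depends on the signs, so the discarded coefficients no longer form a symmetric series.

We avoid this difficulty by thresholding the *true* coefficients. For an odd function $T$, write

$$f=F+g,\qquad F=\sum_kT(\theta_k)\phi_k. \tag{13}$$

The coefficients of $g$ still have independent fair signs. We estimate $F$ by a Taylor expansion whose factors come from independent samples, a device from functional estimation [22].

Let $L=\lceil\log(mn)\rceil$ and $\ell=\sum_{l=1}^L1/l$. Given $\lambda>0$, let $T$ be the convolution of $\operatorname{sign}(t)(|t|-2\lambda)_+$ with the uniform densities on $[-\lambda/(l\ell),\lambda/(l\ell)]$, $l=1,\dots,L$. This is the standard smoothing of [23, Sec. 1.3].

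The half-widths sum to $\lambda$, and the derivative of the $l$-th density has total variation $l\ell/\lambda$. Thus $T$ is odd, of class $C^L$, zero on $[-\lambda,\lambda]$, and satisfies

$$|t-T(t)|\le\min\{|t|,2\lambda\},\qquad\|T^{(j)}\|_\infty/j!\le(\ell/\lambda)^{j-1},\quad1\le j\le L+1, \tag{14}$$

where the last derivative exists almost everywhere. For a list $y$ of outputs, put

$$B(y)=\max_i|y_i|+4C_0\sqrt L\operatorname{rms}(y).$$

---

**Algorithm 3** Band for an arbitrary spectrum

1. *First sample.* Take groups $l=0,\dots,L$, each of $n_1=\lfloor n/(2L+2)\rfloor$ independent uniform inputs. Let $\hat\theta^{(l)}_k$ be the average of $y_i\phi_k(x_i)$ in group $l$.
2. If $B$ vanishes on this sample, return $\hat f=0$ and $R=0$. Otherwise round $B$ up to $b\in\{2^j:j\in\mathbb Z\}$, and set $\lambda=C_3\ell b\sqrt{L/n_1}$.
3. Let $s$ be the number of $k$ with $|\hat\theta_k^{(0)}|>\lambda$. Let $\hat f$ have coefficients
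$$\hat F_k=\sum_{j=0}^L\frac{T^{(j)}(\hat\theta^{(0)}_k)}{j!}\prod_{l=1}^j\big(\hat\theta_k^{(l)}-\hat\theta_k^{(0)}\big).$$
4. *Second sample.* Use one of the following designs.
   - *Repeated inputs.* Draw $J=\lceil C_4L\rceil$ uniform inputs $z_j$. Average $\lfloor n/(2J)\rfloor$ measurements at each to obtain $Y_j$. Set $U=\operatorname{rms}(Y_j-\hat f(z_j))$.
   - *Independent inputs.* Take two groups of $n_2=\lfloor n/4\rfloor$ uniform inputs, with empirical coefficients $\theta'$ and $\theta''$. Set $Q=\sum_k(\theta_k'-\hat F_k)(\theta_k''-\hat F_k)$ and $U=|Q|^{1/2}+Bm^{1/4}/\sqrt n$, with $B$ computed on these two groups.
5. Return $\hat f$ and $R=C_5\sqrt L\,(U+\lambda\sqrt{s+1})$.

---

**Theorem 3.** *Let $n\ge CL$. With either design, Algorithm 3 satisfies (2) in every symmetric model with $f=f_M$.*

*Suppose also that the noise is $\mathcal N(0,\sigma^2)$, and put $\nu^2=\sigma^2+\|f\|_2^2$. With repeated inputs, with probability at least $\alpha$ the band covers $f$ and*

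$$R\lesssim L^2\log L\,\Big(\frac{\nu^2}n+\sum_k\min\Big\{\theta_k^2,\frac{\nu^2}n\Big\}\Big)^{1/2}. \tag{15}$$

*With independent inputs, the same holds after adding $L\nu m^{1/4}/\sqrt n$ to the right side.*

The sum in (15) is the ideal risk of Donoho and Johnstone [24] at noise level $\nu$. Here it bounds the radius of a valid simultaneous band.

**Proof.** Condition on all magnitudes. We exclude a fixed number of families of events. Each family has probability at most $\delta/20$ when the constants are large enough, chosen in the order $C_0,C_3,C_4,C_5$, followed by the constant in $n\ge CL$.

*Possible thresholds.* Put $B_0=\max|v_i|+C_0\sqrt L\|f\|_2$, with the maximum over the first sample. This number is now deterministic. If it is zero, step 2 gives the exact answer, so assume $B_0>0$.

Lemmas 1 and 2 allow us to assume that $\|f\|_\infty\le C_0\sqrt L\|f\|_2$ and that $\operatorname{rms}(y)\ge\|f\|_2/2$ on the first sample. Then

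$$|y_i|\le B_0\le b.$$

If $b>\sqrt nB_0$, all $\theta_k$ and $\hat\theta^{(0)}_k$ lie in $[-\lambda,\lambda]$, so $F=\hat f=0$, $s=0$ and $g=f$. At most $L+1$ other values of $b$ are possible. Hence $g$ belongs to a list of at most $L+2$ symmetric series with deterministic magnitudes. By Lemma 1, we may assume that each satisfies

$$\|g\|_\infty\le C_0\sqrt L\,\|g\|_2. \tag{16}$$

*Estimation of $F$.* Fix a possible value $b\in[B_0,\sqrt nB_0]$, and consider step 3 run with that value. Condition also on a $\theta$ satisfying the bound on $\|f\|_\infty$. The errors $e_k^{(l)}=\hat\theta_k^{(l)}-\theta_k$ have mean zero. By Hoeffding's inequality, for large $C_3$ we may assume, for all $k$, $l$ and all these values of $b$, that

$$|e_k^{(l)}|\le\lambda/(8\ell). \tag{17}$$

Expand $T(\theta_k)$ about $\hat\theta_k^{(0)}$ to order $L$. By (14) and (17), the remainder is at most $\lambda8^{-L}$. Subtracting this expansion from $\hat F_k$ and telescoping each product gives

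$$\hat F_k-T(\theta_k)=\sum_{l=1}^Lc_k^{(l)}e_k^{(l)}+r_k,\qquad|r_k|\le\lambda8^{-L},$$

where

$$c_k^{(l)}=\sum_{j=l}^L\frac{T^{(j)}(\hat\theta_k^{(0)})}{j!}\big(-e_k^{(0)}\big)^{j-l}\prod_{i=1}^{l-1}\big(e_k^{(i)}-e_k^{(0)}\big).$$

The coefficient $c_k^{(l)}$ depends only on the groups before $l$, and it vanishes unless $|\hat\theta_k^{(0)}|>\lambda$. When these groups satisfy (17), we have $|c_k^{(l)}|\lesssim4^{-l}$. Each of the $s$ selected indices then has $|\theta_k|\ge\lambda/2$, so

$$s\lambda^2\le4\sum_k\min\{\theta_k^2,\lambda^2\}\le4b^2,\qquad\text{and hence}\qquad s\le n_1/L. \tag{18}$$

Condition on these earlier groups and fix $x$. The sum $\sum_kc_k^{(l)}e_k^{(l)}\phi_k(x)$ is the centered average of $y_ih(x_i)$ over group $l$, where $h=\sum_kc_k^{(l)}\phi_k(x)\phi_k$. We have $\|h\|_2\lesssim4^{-l}\sqrt s$ and $\|h\|_\infty\lesssim4^{-l}s$. Bernstein's inequality for independent sums and (18) bound this average by

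$$C4^{-l}b\big(\sqrt{sL/n_1}+sL/n_1\big)\lesssim4^{-l}\lambda\sqrt s,$$

except with probability $e^{-C'L}$. The constant $C'$ can be made as large as needed by increasing $C$.

Take a union bound over $l$, $b$ and the grid in the proof of Lemma 1. The remainders contribute at most $\sqrt2\,m\lambda8^{-L}\le\lambda$. For all possible thresholds, and so for the selected one,

$$\|\hat f-F\|_\infty\lesssim\lambda\sqrt{s+1}. \tag{19}$$

*Validation with repeated inputs.* Apply Lemma 2 to the at most $L+2$ series $g$. For large $C_4$, we may assume that both its conclusions hold for all of them. Since $Y_j-F(z_j)=g(z_j)+u_j$, where $u_j$ is the averaged noise,

$$\|g\|_2\lesssim U+\|\hat f-F\|_\infty. \tag{20}$$

*Validation with independent inputs.* We estimate the squared error as in [18]. Define $B_1$ like $B_0$, using the second sample. As before, we may assume that the value of $B$ on that sample is at least $B_1$.

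Given $\theta$ and the first sample, $\theta'-\theta$ and $\theta''-\theta$ are independent and centered, with covariance at most $B_1^2/n_2$ times the identity. With $E=\|f-\hat f\|_2$, it follows that

$$\mathbb EQ=E^2,\qquad\operatorname{Var}Q\le2B_1^2E^2/n_2+mB_1^4/n_2^2.$$

By Chebyshev's inequality, we may assume that

$$|Q-E^2|\le E^2/2+CB_1^2\sqrt m/n. \tag{21}$$

Hence $E\lesssim U$, and (20) holds again.

For either design, (13), (16), (19) and (20) give $\|f-\hat f\|_\infty\le R$ when $C_5$ is large enough.

*Width.* Under Gaussian noise, we may further assume that $\max|v_i|\lesssim\sigma\sqrt L$. By Markov's inequality, we may also assume that $\operatorname{rms}(y)\lesssim\nu$ on each sample of independent inputs, and that $\operatorname{rms}(u_j)\lesssim\sigma\sqrt{L/n}$ for repeated inputs. Then

$$B\lesssim\nu\sqrt L,\qquad\lambda\lesssim\nu L^{3/2}\log L/\sqrt n. \tag{22}$$

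Put $\Lambda^2=\lambda^2+\sum_k\min\{\theta_k^2,\lambda^2\}$. By (14), (18) and (19), each of $\|g\|_2$, $\lambda\sqrt{s+1}$ and $\|\hat f-F\|_\infty$ is at most $C\Lambda$.

With repeated inputs, the second conclusion of Lemma 2 gives $U\lesssim\Lambda+\sigma\sqrt{L/n}$. With independent inputs, (21) gives $U\lesssim\Lambda+\nu\sqrt L\,m^{1/4}/\sqrt n$. Substituting into step 5 and using (22) proves both bounds. □

To compare with Gaussian regression, take any spectrum supported on $|k|\le M$ and let $\nu_0^2=\sigma^2+\sum_k\tau_k$. In the Gaussian model, $\mathbb E\nu^2=\nu_0^2$ and

$$\mathbb E\sum_k\min\{\theta_k^2,\nu_0^2/n\}\le2(\nu_0/\sigma)^2\sum_kp_k\lesssim(\nu_0/\sigma)^2W^2 .$$

By Markov's inequality, the band with repeated inputs therefore satisfies, with probability at least $2\alpha-1$,

$$R\lesssim\frac{\nu_0}{\sigma}\,L^2\log L\,\Big(W+\frac\sigma{\sqrt n}\Big).$$

With independent inputs, $\sigma/\sqrt n$ is replaced by $\sigma m^{1/4}/\sqrt n$. At bounded signal-to-noise ratio, these orders match (6) and, for $m\le n^2$, (7), up to logarithmic factors.

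## 6. CONCLUSIONS

Symmetry of the Fourier coefficients and of the noise is enough for finite-sample simultaneous bands, with the regularization chosen from the same data. For monotone spectra cut off at $M$ that satisfy the condition of Theorem 2, the optimal width is of order $W+\sigma\sqrt{\log M/n}$. Coverage at every fixed function would instead cost at least a constant times $\sigma\sqrt{m/n}$.

The coverage proved here is at least $\alpha$, rather than exactly $\alpha$, and the constants have not been optimized. The results concern the spectral factorization of a periodic kernel. Other factorizations, such as the integrator used in [2], define different classes of priors and are not covered. The optimal logarithmic factor in Theorem 3 remains open.
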